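# The Query Complexity of Exploitability Minimization in Pseudo-Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-game, the players' choices determine both their payoffs and the choices open to the others. Equilibria are intractable in general, so a common substitute is a stationary point of the regularized exploitability. Goktas and Greenwald showed that such a point can be found in polynomial time in every smooth pseudo-game with jointly convex constraints. We determine the optimal cost of this task. Suppose there are $n$ players with $\ell$-smooth utilities, the regularization weight is $\alpha$, and the initial regularized exploitability is at most $\Delta$. Put $\kappa=\ell/\alpha$. For all sufficiently small $\varepsilon$, finding an $\varepsilon$-stationary point takes
$$\Theta\Big(\big(n^{3/2}+n^2\min\{\kappa,\sqrt\kappa\}\big)\,\ell\Delta/\varepsilon^2\Big)$$
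utility-gradient queries, with absolute constants and no logarithmic factors. The upper bound improves on the rates given by optimal min-max algorithms, including variance-reduced ones, by a factor that reaches $\sqrt n$ at $\alpha=\sqrt n\,\ell$. The lower bound holds for all randomized algorithms.

## 1 Introduction

A **pseudo-game** [1] is a game in which the actions available to a player depend on what the others do. When all players face the same convex constraints, as they do when sharing a limited resource, a **variational equilibrium (VE)** exists [2]. Computing one is PPAD-hard, already in ordinary games [3].

The **exploitability** of an action profile is the largest total gain that the players can obtain by deviating unilaterally [4]. Penalizing deviations quadratically, with any weight $\alpha>0$, gives a smooth function whose zeros are the VEs [5]. The main theorem of Goktas and Greenwald [6] shows that their nested algorithm ADA finds an $\varepsilon$-stationary point of this function. It takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations when the other parameters are fixed, and each iteration queries every player.

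In this paper we find the optimal number of queries jointly in $n,\ell,\alpha,\Delta$ and $\varepsilon$ (Theorem 4). The table gives the coefficient of $\ell\Delta/\varepsilon^2$ for $\alpha\le n\ell$. The earlier bounds are evaluated at the worst-case smoothness constants of an $n$-player pseudo-game, with logarithms dropped.

| Method | General $\kappa=\ell/\alpha$ | $\alpha=\sqrt n\,\ell$ |
|---|---|---|
| ADA [6], outer loop alone | $n^3\kappa$ | $n^{5/2}$ |
| Accelerated min-max [7–10], maximizing variable rescaled | $n^2(1+\sqrt\kappa)$ | $n^2$ |
| Optimal finite-sum min-max [11, 12], proved without constraints | $\min\{n^{5/2}\kappa,\ n^{9/4}\sqrt\kappa\}$ | $n^2$ |
| **This paper, upper and lower bound** | $n^{3/2}+n^2\min\{\kappa,\sqrt\kappa\}$ | $n^{3/2}$ |

Our first result is a single-loop algorithm (LED; Theorem 1) that improves on every earlier row when $\ell\ll\alpha\ll n\ell$. Its query bound does not deteriorate for larger $\alpha$. For $\alpha=O(\ell)$, the order $n^2\sqrt\kappa$ follows from known methods, and we prove the constrained version that we need (Theorem 2). Our second result is a matching lower bound for every $\alpha$ (Theorem 3). To our knowledge it is the first query lower bound for this problem.

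**Related Work.** Minimizing regularized exploitability is a nonconvex-strongly-concave min-max problem. For smoothness $L'$ and condition number $\kappa'$, such problems have complexity $\tilde\Theta(\sqrt{\kappa'}L'\Delta/\varepsilon^2)$ [7, 9, 10]. For averages of $n$ functions, the factor $\sqrt{\kappa'}$ becomes $\min\{\sqrt n\kappa',n^{3/4}\sqrt{\kappa'}\}$, as shown by Zhou [11] and by Peng, Tang and Jia [12]. These are the closest results to ours. The merely concave case is treated in [13]. Marrinan, Yousefian and Shanbhag [14] minimize regularized exploitability with noisy payoffs, and Domingo-Enrich et al. [15] sample players in extragradient methods.

LED uses the recursive gradient estimator of [16, 17] and a projection formula familiar from Fukushima's gap function [18]. Theorem 2 combines inexact acceleration [19, 20] with a proximal outer loop and a final refinement as in [10, 11]. Its error measure is that of [11], and a logarithm-free solver for its subproblems appears in [21]. Our lower bounds use gated chains [22], dual paths [9, 23], flattened quadratics [24], and the idea of spreading a direction thinly over all components [25]. The new ingredients are the reuse of stale gradients inside the projection, the reduction to compact pseudo-games, and the two hard instances.

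## 2 Preliminaries

**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. A function is $L$-**smooth** if its gradient is $L$-Lipschitz. The constants $c,C$ and those in $O,\Omega,\Theta$ are absolute. We write $\Pi$ for the projection onto the feasible set $X$ and $N_X$ for its normal cone.

Each of $n\ge2$ players chooses $a_i$ from a compact convex set $A_i$ and receives $u_i(a)$. Let $A=\prod_iA_i$.

**Assumption 1.** Each $u_i$ is $\ell$-smooth on $A$ and concave in $a_i$. The shared constraints define a nonempty closed convex set $X\subseteq A$.

The **regret** of player $i$ is $r_i(a,b)=u_i(b_i,a_{-i})-u_i(a)$, and the **cumulative regret** is $\psi=\sum_ir_i$. The **regularized exploitability** of $a\in X$ is
$$\varphi(a)=\max_{b\in X}\Big\{\psi(a,b)-\frac\alpha2\|a-b\|^2\Big\}.$$
The maximizer $b^*(a)$ is unique. Danskin's theorem gives $\nabla\varphi(a)=D(a,b^*(a))$, where
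$$D(a,b)=\nabla_a\psi(a,b)+\alpha(b-a).$$
Since $\psi(a,a)=0$, strong concavity gives
$$\varphi(a)\ge\tfrac\alpha2\|a-b^*(a)\|^2.\tag{1}$$

An algorithm knows $A,X,\ell,\alpha,\varepsilon$, a point $a_0\in X$, and a bound $\Delta\ge\varphi(a_0)$. A **query** $(i,a)\in[n]\times A$ returns $u_i(a)$ and $\nabla u_i(a)$. As in [6], our algorithms use projections onto $X$.

**Mathematical Preliminaries.** A point $a\in X$ is **$\varepsilon$-stationary** if
$$\operatorname{res}(a):=\operatorname{dist}\big(0,\nabla\varphi(a)+N_X(a)\big)\le\varepsilon.$$
Equivalently, $\varphi$ decreases at rate at most $\varepsilon$ along every feasible unit direction. This controls the projected gradient operator used in [6], because $\|a-\Pi(a-\eta\nabla\varphi(a))\|\le\eta\operatorname{res}(a)$ for all $\eta>0$.

Smoothness of the utilities and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\|\nabla_ar_i(a,b)-\nabla_ar_i(a',b')\|&\le2\ell\|a-a'\|+\ell\|b_i-b_i'\|,\\
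\|\nabla_a\psi(a,b)-\nabla_a\psi(a',b')\|&\le2n\ell\|a-a'\|+\sqrt n\ell\|b-b'\|,\\
\|\nabla_b\psi(a,b)-\nabla_b\psi(a',b')\|&\le\sqrt n\ell\|a-a'\|+\ell\|b-b'\|.
\end{aligned}\tag{2}$$

## 3 From Stale Gradients to Faster Descent

Under shared constraints, $\varphi$ need not split into terms that each involve one utility, so its gradient cannot be sampled directly. We instead store the players' own-action gradients and recover an approximate best response from them by a projection, which costs no queries. Define
$$H_a(g)=\nabla_b\psi\big(a,\Pi(a+g/\alpha)\big),\qquad g^*(a)=\nabla_b\psi(a,b^*(a)).$$

**Observation 1.** *Let $\kappa\le1/2$. Then $H_a$ is a $\kappa$-contraction with fixed point $g^*(a)$, the map $g^*$ is $4\sqrt n\ell$-Lipschitz, and*
$$\|D(a,\Pi(a+g/\alpha))-\nabla\varphi(a)\|\le(1+\sqrt n\kappa)\,\|g-g^*(a)\|.$$

*Proof.* The optimality condition for $b^*(a)$ reads $b^*(a)=\Pi(a+g^*(a)/\alpha)$, so $g^*(a)$ is a fixed point. By (2), $H_a(g)$ is $\kappa$-Lipschitz in $g$ and $2\sqrt n\ell$-Lipschitz in $a$. Hence $g^*$ is $2\sqrt n\ell/(1-\kappa)$-Lipschitz. The last claim holds because $D$ is $(\alpha+\sqrt n\ell)$-Lipschitz in $b$. ∎

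A stale $g$ therefore causes error at a rate of order
$$\lambda=\sqrt n\ell\,(1+\sqrt n\kappa)$$
per unit of movement. This can be much smaller than $n\ell$. The algorithm below refreshes $g$ only as often as this rate requires. Its parameters are
$$J=\lceil\alpha/(n\ell)\rceil,\quad L=Jn\ell,\quad B=\lceil n\ell/\lambda\rceil,\quad M=JB,\quad\eta=1/(2000L).$$

**Algorithm 1: Lazy Exploitability Descent (LED)**

Set $g=0$. For $t=0,\dots,T-1$:

1. If $M$ divides $t$, set $g\leftarrow H_{a_t}(g)$.
2. Set $b_t=\Pi(a_t+g/\alpha)$.
3. If $M$ divides $t$, set $v\leftarrow\nabla_a\psi(a_t,b_t)$. Otherwise, if $J$ divides $t$, draw $B$ players independently and uniformly, and set
$$v\leftarrow v+\frac nB\sum_{i\text{ drawn}}\big[\nabla_ar_i(a_t,b_t)-\nabla_ar_i(a_{t-J},b_{t-J})\big].$$
4. Set $a_{t+1}=\Pi\big(a_t-\eta[v+\alpha(b_t-a_t)]\big)$.

Return a uniformly random $\hat a$ among $a_1,\dots,a_T$.

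**Theorem 1 (Convergence of LED).** *Suppose Assumption 1 holds and $\kappa\le1/2$. With $T=\lceil CL\Delta/\varepsilon^2\rceil$, LED achieves $\mathbb E\operatorname{res}(\hat a)^2\le\varepsilon^2$ using*
$$O\big(n+(n^{3/2}+n^2\kappa)\,\ell\Delta/\varepsilon^2\big)\text{ queries.}$$

This theorem and the next two are proved in the appendix.

## 4 Optimal Rates under Jointly Convex Constraints

For weak regularization we use full gradients and acceleration.

**Theorem 2 (Weak Regularization).** *Suppose Assumption 1 holds and $\kappa\ge1/2$. There is an algorithm that achieves $\mathbb E\operatorname{res}(\hat a)^2\le\varepsilon^2$ using*
$$O\big(n\sqrt\kappa\log(2+\kappa)+n^2\sqrt\kappa\,\ell\Delta/\varepsilon^2\big)\text{ queries.}$$

Lower bounds for general min-max problems do not transfer directly to exploitability. If we give the minimizing variable to an indifferent player and the maximizing variable to a second player, one best response produces an equilibrium. Moreover, every pseudo-game in our class has a zero of $\varphi$. We place these zeros at a hidden location and make $\varphi$ reproduce a hard function elsewhere.

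**Theorem 3 (Lower Bound).** *Let $n\ge2$ and $\ell,\alpha,\Delta>0$, and let $\varepsilon$ be sufficiently small in terms of these parameters. Consider any randomized algorithm that makes at most*
$$c\,\big(n^{3/2}+n^2\min\{\kappa,\sqrt\kappa\}\big)\,\ell\Delta/\varepsilon^2$$
*queries. There is a pseudo-game satisfying Assumption 1 and $\varphi(a_0)\le\Delta$ on which, with probability at least $4/5$, the output is at distance at least $c\varepsilon/(n\ell)$ from every $\varepsilon$-stationary point.*

**Remark.** The lower bound also covers the projected gradient criterion of [6]. Let $1/\eta$ be at least $n\ell$ and at least the smoothness constant of $\varphi$, and put $a^+=\Pi(a-\eta\nabla\varphi(a))$. Then $\operatorname{res}(a^+)\le2\|a-a^+\|/\eta$. So if $\|a-a^+\|/\eta$ is a small enough multiple of $\varepsilon$, then $a$ is closer than $c\varepsilon/(n\ell)$ to an $\varepsilon$-stationary point.

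The additive terms in Theorems 1 and 2 do not depend on $\varepsilon$. Markov's inequality and Theorem 3 therefore give the main theorem.

**Theorem 4 (Query Complexity of Exploitability Minimization).** *For all $n\ge2$, all $\ell,\alpha,\Delta>0$ and all sufficiently small $\varepsilon$, the worst-case number of queries needed under Assumption 1 to find an $\varepsilon$-stationary point with probability $2/3$ is*
$$\Theta\Big(\big(n^{3/2}+n^2\min\{\kappa,\sqrt\kappa\}\big)\,\ell\Delta/\varepsilon^2\Big).$$

## 5 Conclusion

We have determined the cost of the problem solved by ADA up to absolute constants. The exponent of $\varepsilon$ cannot be improved. When $\alpha\gg\ell$, the dependence on the number of players can be better than general min-max theory provides. All comparisons are at equal $\alpha$, since different weights have the same zeros but may have different stationary points.

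Our hard instances have large dimension and diameter, and they use shared linear equality constraints. The optimal rates for ordinary games, and for pseudo-games with few shared constraints, remain open.

## A Omitted Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

The parameters satisfy
$$\lambda\le2n\ell,\qquad L\ge\max\{n\ell,\alpha\},\qquad L\le M\lambda\le3L,\qquad B\le\lceil\sqrt n\rceil.$$
Call the $M$ steps that start at a multiple of $M$ an *epoch*. An epoch costs $O(n+B^2)=O(n)$ queries. The total is $O(n+n\lambda T/L)$, which is the stated bound. It remains to show that $\mathbb E\operatorname{res}(\hat a)^2\le CL\Delta/T$.

By Observation 1, $b^*$ is $(1+4\sqrt n\kappa)$-Lipschitz. So $\varphi$ is smooth with constant
$$2n\ell+\alpha+(\sqrt n\ell+\alpha)(1+4\sqrt n\kappa)\le13L.$$

Let $g_t,v_t$ be the values used in step $t$. Put
$$s_t=\|a_{t+1}-a_t\|,\qquad S=\sum_t\mathbb Es_t^2,\qquad e_t=v_t+\alpha(b_t-a_t)-\nabla\varphi(a_t).$$
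With $\tau=J\lfloor t/J\rfloor$, split the error as
$$e_t=\underbrace{v_\tau-\nabla_a\psi(a_\tau,b_\tau)}_{e_t^{(1)}}+\underbrace{\nabla_a\psi(a_\tau,b_\tau)-\nabla_a\psi(a_t,b_t)}_{e_t^{(2)}}+\underbrace{D(a_t,b_t)-\nabla\varphi(a_t)}_{e_t^{(3)}}.$$

*The first two terms.* Within an epoch $g$ is fixed, so $\|b_t-b_{t'}\|\le\|a_t-a_{t'}\|$. By (2), each $\nabla_ar_i$ changes by at most $3\ell\|a_t-a_{t'}\|$.

The error $e^{(1)}$ is a martingale that starts each epoch at zero. Its increments have conditional second moment at most $9n^2\ell^2\|a_\tau-a_{\tau-J}\|^2/B$. Hence
$$\mathbb E\|e_t^{(1)}\|^2\le\frac{9n^2\ell^2J}B\sum_{t'\text{ in the epoch}}\mathbb Es_{t'}^2,\qquad\|e_t^{(2)}\|^2\le9n^2\ell^2J\sum_{t'=\tau}^{t-1}s_{t'}^2.$$
Summed over $t$, each has expectation at most $9L^2S$.

*The third term.* Let $E_k=\|g_{kM}-g^*(a_{kM})\|$, and let $\Lambda_k$ be the sum of the $s_t$ in epoch $k$. Put $F_k=E_k+4\sqrt n\ell\Lambda_k$. Observation 1 gives $\|g_t-g^*(a_t)\|\le F_k$ throughout epoch $k$, and $E_{k+1}\le F_k/2$. Therefore
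$$\|F\|_2\le E_0+\tfrac12\|F\|_2+4\sqrt n\ell\|\Lambda\|_2,\qquad\text{so}\qquad\sum_kF_k^2\le8E_0^2+128n\ell^2M\sum_ts_t^2.$$
Since $g_0=\nabla_b\psi(a_0,a_0)$, (1) and (2) give $E_0^2\le2\kappa\ell\Delta$. Also
$$M(1+\sqrt n\kappa)^2\kappa\ell=M\lambda\,(\kappa/\sqrt n+\kappa^2)\le3L.$$
It follows that
$$\sum_t\mathbb E\|e_t^{(3)}\|^2\le M(1+\sqrt n\kappa)^2\,\mathbb E\sum_kF_k^2\le48L\Delta+1152L^2S.$$
Combining the three terms,
$$\sum_t\mathbb E\|e_t\|^2\le144L\Delta+3510L^2S.\tag{3}$$

*Descent.* Smoothness, the projection inequality and Young's inequality give
$$\varphi(a_{t+1})\le\varphi(a_t)-(1/\eta-7L)s_t^2+\|e_t\|^2/(2L).$$
Summing, and using $\varphi\ge0$ and (3), gives $238LS\le73\Delta$. The optimality condition of the projection gives
$$\operatorname{res}(a_{t+1})\le(1/\eta+13L)s_t+\|e_t\|.$$
Thus $\sum_t\mathbb E\operatorname{res}(a_{t+1})^2\le CL\Delta$. ∎

### A.2 Proof of Theorem 2

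Put $L=3n\ell$, $Y=X/\sqrt n$, and
$$f(x,y)=\psi(x,\sqrt n\,y)-\tfrac\alpha2\|x-\sqrt n\,y\|^2.$$
By (2) and $\alpha\le2\ell$, both partial gradients of $f$ are $L$-Lipschitz in each argument. The function is $L/(3\kappa)$-strongly concave in $y$, so its maximizer $y^*(x)$ is $3\kappa$-Lipschitz. One gradient of $f$ costs $2n$ queries.

For a center $z\in X$, let $K_z(x,y)=f(x,y)+L\|x-z\|^2$. This is $L$-strongly convex and $3L$-smooth in $x$. Let $x_z(y)$ be its minimizer over $X$ and $d_z(y)$ its minimum. The minimizer is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. By the minimax theorem,
$$P(z):=\min_{x\in X}\{\varphi(x)+L\|x-z\|^2\}=\max_{y\in Y}d_z(y).$$
Call the minimizer $p_z$. The maximizer is then $y^*(p_z)$. Define the error
$$E_z(x,y)=P(z)-d_z(y)+L\|x-x_z(y)\|^2.$$
Strong convexity and $K_z(p_z,y)\le P(z)$ give
$$\tfrac L2\|x_z(y)-p_z\|^2\le P(z)-d_z(y),\qquad L\|x-p_z\|^2\le4E_z(x,y).\tag{4}$$

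**Lemma 1.** *From any $(x,y)\in X\times Y$, using $O(N)$ gradients of $f$, one can find $(x',y')$ with $E_z(x',y')\le C\kappa E_z(x,y)/N^2$.*

*Proof.* Drop the subscript $z$, and write $E$ for the initial error. Set $y_0=v_0=y$, $x_{-1}=x$ and $\theta_k=2/(k+2)$. For $k=0,\dots,N-1$, put $w_k=(1-\theta_k)y_k+\theta_kv_k$.

Obtain $x_k$ from $x_{k-1}$ by projected gradient steps on $K(\cdot,w_k)$. For any fixed $\gamma>0$, a constant number of steps ensures
$$e_k:=K(x_k,w_k)-d(w_k)\le\gamma L\|x_{k-1}-x(w_k)\|^2.$$
With $g_k=\nabla_yK(x_k,w_k)$, set
$$v_{k+1}=\Pi_Y\big(v_k+g_k/(4L\theta_k)\big),\qquad y_{k+1}=(1-\theta_k)y_k+\theta_kv_{k+1}.$$

Let $l_k(y)=K(x_k,w_k)+\langle g_k,y-w_k\rangle$. For all $y\in Y$,
$$d(y)+\tfrac L2\|x_k-x(y)\|^2\le l_k(y)\le d(y)+2e_k+\tfrac{3L}2\|y-w_k\|^2.\tag{5}$$
The left inequality follows from $l_k(y)\ge K(x_k,y)$. For the right one, smoothness in $y$ and strong convexity in $x$ give
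$$d(y)\ge l_k(y)-e_k+\tfrac L2\|x(y)-x(w_k)\|^2-L\|x(y)-x_k\|\|y-w_k\|-\tfrac L2\|y-w_k\|^2.$$
Now split $x(y)-x_k$ at $x(w_k)$, apply Young's inequality twice, and use $\frac L2\|x_k-x(w_k)\|^2\le e_k$.

Let $\bar y$ maximize $d$. Put $G_k=P-d(y_k)$ and
$$\sigma_k=(1-\theta_k)\tfrac L2\|x_k-x(y_k)\|^2+\tfrac L2\|y_{k+1}-w_k\|^2.$$
The definition of $v_{k+1}$ gives
$$l_k(v_{k+1})-2L\theta_k\|v_{k+1}-v_k\|^2\ge l_k(\bar y)+2L\theta_k\big(\|\bar y-v_{k+1}\|^2-\|\bar y-v_k\|^2\big).$$
Apply the right side of (5) at $y_{k+1}$, and the left side at $y_k$ and $\bar y$. Since $y_{k+1}-w_k=\theta_k(v_{k+1}-v_k)$, we get
$$G_{k+1}\le(1-\theta_k)G_k+2L\theta_k^2\big(\|\bar y-v_k\|^2-\|\bar y-v_{k+1}\|^2\big)-\sigma_k+2e_k.$$
Divide by $\theta_k^2$ and sum, using $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$ and $\theta_0=1$:
$$\theta_{N-1}^{-2}G_N+\sum_k\theta_k^{-2}(\sigma_k-2e_k)\le2L\|\bar y-y_0\|^2\le12\kappa E.\tag{6}$$

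For $k\ge1$, split $x_{k-1}-x(w_k)$ at $x(w_{k-1})$, $x(y_k)$ and $x_k$. This gives
$$e_k\le4\gamma\,(2e_{k-1}+2\sigma_{k-1}+6\sigma_k+2e_k).$$
Also $e_0\le\gamma E$ and $\theta_{k-1}/\theta_k\le3/2$. So for a small absolute $\gamma$,
$$\sum_k\theta_k^{-2}e_k\le E+\tfrac16\sum_k\theta_k^{-2}\sigma_k.$$
With (6), this yields $G_N+\sigma_{N-1}/2+e_{N-1}\le(12\kappa+3)\theta_{N-1}^2E$. Finally, $L\|x_{N-1}-x(y_N)\|^2\le4e_{N-1}+4\sigma_{N-1}$. Return $(x_{N-1},y_N)$. ∎

*Initial error.* Start at $z_0=x=a_0$ and $y=a_0/\sqrt n$. We have $\nabla_a\psi(a_0,a_0)=-\nabla_b\psi(a_0,a_0)$, so (2) implies, for $x'\in X$,
$$\psi(x',a_0)+\psi(a_0,x')\ge-(n+\tfrac12)\ell\|x'-a_0\|^2.$$
Also $\psi(a_0,x')\le\Delta+\frac\alpha2\|x'-a_0\|^2$. Together these give $d_{z_0}(y)\ge-\Delta$. Since $P(z_0)\le\Delta$ and $K_{z_0}(x,y)=0$, the initial error is at most $4\Delta$.

*Moving the center.* Evaluate the two minimization problems at each other's minimizers to get
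$$P(z')-d_{z'}(y)\le P(z)-d_z(y)+2L\|z-z'\|\,\|p_z-x_{z'}(y)\|.$$
By (4) and the Lipschitz bound on $x_z(y)$,
$$E_{z'}(x,y)\le C\big(E_z(x,y)+L\|z-z'\|^2\big).\tag{7}$$

*Outer loop.* In round $k$, apply Lemma 1 to the current pair, with center $z_k$ and $N=\lceil C'\sqrt\kappa\rceil$. Let $E_k$ be the resulting error, and take the resulting $x$ as $z_{k+1}$. Put $D_k=L\|z_k-p_{z_k}\|^2$. For a large absolute $C'$, (4) and (7) give $E_0\le4\Delta$ and
$$E_{k+1}\le(E_k+D_k)/10,\qquad P(z_{k+1})\le P(z_k)-D_k+4E_k.$$
As $P\ge0$, summing gives $\sum_k(D_k+E_k)\le C\Delta$.

*Output.* Choose one of $T$ rounds uniformly. Keep its center $z=z_k$ and apply Lemma 1 another $O(\log(2+\kappa))$ times, reaching $(x,y)$ with error $E\le E_k/(1+\kappa)^2$. Return $\hat a=\Pi(x-\nabla_xK_z(x,y)/(3L))$.

This step does not increase the distance to $x_z(y)$. So $\|\hat a-x\|$ and $\|\hat a-p_z\|$ are both at most $2\sqrt{E/L}$. Strong concavity gives $\|y-y^*(p_z)\|^2\le6\kappa E/L$. Hence
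$$\operatorname{res}(\hat a)\le6L\|\hat a-x\|+2L\|\hat a-z\|+L\|y-y^*(\hat a)\|\le C\sqrt{L(D_k+E_k)}.$$
Taking $T=\lceil CL\Delta/\varepsilon^2\rceil$ proves the theorem. ∎

### A.3 Proof of Theorem 3

We first build hard problems with unconstrained deviations, and then convert them into compact pseudo-games.

Put $m=n-1$ and fix $\mu>0$. Fix a $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ in between. The *gate* $\chi(s)=\Gamma(64s-1)$ is $0$ for $s\le1/64$ and $1$ for $s\ge1/32$.

A **model** has a *state* $x$ in a product $Z$ of intervals of the form $[0,r]$, and an unconstrained *deviation* $d=(d_1,\dots,d_m)$. Each $i\in[m]$ has an $O(1)$-smooth function $f_i(x,d_i,\omega)$ that is concave in $(d_i,\omega)$. Here $\omega$ has the dimension of $d$. The *value* of the model is $\Phi(x)=\max_d\Psi(x,d)$, where
$$\Psi(x,d)=\sum_i\big[f_i(x,d_i,d/\sqrt m)-f_i(x,0,0)\big]-\tfrac\mu2\|d\|^2.$$

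#### Gadgets

A *gadget* is an $O(1)$-smooth function $f(x,\theta)$ that is concave in a scalar $\theta$. Its $\nu$-regret is
$$\max_\theta\{f(x,\theta)-f(x,0)-\nu\theta^2/2\}.$$
Adding a gadget to $f_i$, with $\theta$ a new coordinate of $d_i$, adds its $\mu$-regret to $\Phi$. Call $g$ **$T$-tame** if it is $O(1)$-smooth, $0\le g\le O(T)$, and $\|\nabla g\|=O(\sqrt T)$.

**Lemma 2.**

1. *Suppose $|w|\le W$, $\|\nabla w\|=O(1)$, and $w$ is $O(1/W)$-smooth. Some gadget has $\nu$-regret $w^2/(2(1+\nu))$, attained at $\theta=w/(1+\nu)$.*
2. *If $g$ is $T$-tame, some gadget has $\mu$-regret $(T+g)/(2(1+\mu))$.*
3. *If $g$ is $T$-tame, some gadget has $\mu$-regret $g+c_0$, where $c_0=O((1+\mu)T)$ does not depend on $x$.*

*Each gadget depends on $x$ only through $w(x)$ or $g(x)$.*

*Proof.* (1) Let $h(s)=s^2/2$ for $|s|\le W$ and $h(s)=W|s|-W^2/2$ otherwise. Take $f=-h(\theta-w(x))$. It is $O(1)$-smooth because $|h'|\le W$. The stated $\theta$ is a critical point of the concave objective, and it lies in the quadratic region of $h$.

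(2) Apply part 1 to $w=\sqrt{T+g}$.

(3) Take $f=g(x)\Gamma(\theta/W)-\theta^2/2+(1+\mu)W\theta$ with $W=C\sqrt T$. For large $C$ this is concave in $\theta$ and $O(1)$-smooth. The objective equals
$$g\,\Gamma(\theta/W)-\tfrac{1+\mu}2(\theta-W)^2+\tfrac{1+\mu}2W^2,$$
which is largest at $\theta=W$. ∎

#### Masking

Replace each scalar variable, other than the gadget variables, by a block in $\mathbb R^I$. A state variable with range $[0,r]$ becomes a block in $\{\xi\ge0:\|\xi\|\le r\}$. Each block has a **secret** index, drawn independently and uniformly from $[I]$. Corresponding blocks of $d$ and $\omega$ share their secret. The functions read only the secret coordinates, so the value of the masked model is $\Phi$ evaluated at those coordinates.

To **raise** a state variable $v\in[0,r]$ is to move its block $\xi$ with velocity $re-\xi$, where $e$ is the secret unit vector. This direction is feasible and has length at most $2r$. Along it, $v$ grows at rate $r-v$.

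Call a model **$(\gamma,Q)$-hard** if the following holds for every $R'$ and all large $I$. Any algorithm that makes at most $Q$ value-and-gradient queries to the masked $f_i$, at points of norm at most $R'$, outputs with probability at least $9/10$ a state at distance at least $1/64$ from all $\gamma$-stationary points of the value.

A **reveal rule** marks a growing set of variables as revealed, as a function of the sequence of indices $i$ queried. It is *valid at threshold* $\tau'>0$ if every query has the following property. As long as all variables unrevealed before the query are at most $\tau'$ in absolute value, $f_i$ and $\nabla f_i$ do not depend on the variables that remain unrevealed after it.

**Lemma 3.** *Fix $Q$, $R'$ and a valid reveal rule. For large $I$, with probability at least $9/10$, every unrevealed state variable is at most $\tau'$ at the output.*

*Proof.* Fix the algorithm's coins. Simulate a run in which each answer is computed with the still unrevealed variables, and their partial derivatives, set to zero. Each point in this run depends only on previously revealed secrets, and the other secrets remain uniform.

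The queries and the output have norms bounded independently of $I$. So each has a bounded number of coordinates larger than $\tau'$ in absolute value. By a union bound, the probability that one of these coordinates is a previously unrevealed secret tends to $0$ as $I\to\infty$. Outside this event, validity shows that the true and simulated runs coincide. ∎

#### From models to pseudo-games

**Lemma 4.** *Given a $(\gamma,Q)$-hard model, put $\alpha=\mu/3$. There is a random $n$-player pseudo-game satisfying Assumption 1 with an absolute smoothness constant $C_0$, with nonrandom $A,X,a_0$, and with $\varphi(a_0)=\Phi(0)$. Every $Q$-query algorithm outputs, with probability at least $4/5$, a point at distance at least $1/64$ from all its $\gamma$-stationary points.*

*Proof.* By strong concavity and compactness, there are $\rho$ and $G$ such that $\Psi(x,d)\ge0$ implies $\|d\|\le\rho$ and $\|\nabla_d\Psi\|\le G$. They can be chosen independently of $I$ and the secrets, since the other coordinates enter only through $-\frac\mu2\|d\|^2$. Choose $R>\rho+1$ with
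$$\frac{2(R-\rho)^3}{(1+2\alpha)R^2}>G+\sqrt3\gamma.\tag{8}$$
Put $U=10\cdot2^{Q+3}$, draw $j$ uniformly from $[U]$, and let $\sigma(p)=1-2\Gamma(p/R-j)$.

*Actions and constraints.* Player $n$ chooses a masked state $x$, a vector $P=(P_1,\dots,P_m)$ shaped like $d$ with $\|P\|\le R$, and a scalar $p\in[0,(U+2)R]$. Each player $i\le m$ chooses $P_i'$ and $\omega_i'$ in balls of radius $R$. Player 1 also chooses $p'\in[0,(U+2)R]$. The shared constraints are
$$P_i'=P_i,\qquad\omega_i'=P/\sqrt m,\qquad p'=p.$$
So $X$ is parametrized by $(x,P,p)$. Let $a_0=0$.

*Utilities.* Put $u_n=0$ and
$$u_i=f_i\big(x,\ P_i'-P_i,\ \omega_i'-P/\sqrt m\big)\qquad(i\le m).$$
Add to $u_1$ the gadget of Lemma 2(1), with $\theta=p'-p$, $w=\sigma(p)\|P\|^2/R$ and $W=R$. All utilities are $O(1)$-smooth and concave in the player's own action.

*The exploitability.* An optimal deviation leaves $x$ unchanged. Changing $P$ by $d$ and $p$ by $\theta$ incurs the penalty $\frac\alpha2(3\|d\|^2+2\theta^2)$.

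Suppose $p\notin[jR,(j+1)R]$. Then $|\sigma(p)|=1$. The unconstrained optimal $\theta$ points toward this interval and has $|\theta|\le R$, so it is feasible. Therefore
$$\varphi=V(x,P)+\frac{\|P\|^4}{2(1+2\alpha)R^2},\qquad V(x,P)=\max_{\|\tilde P\|\le R}\Psi(x,\tilde P-P).$$
In particular $\varphi(a_0)=\Phi(0)$.

Since $V\ge0$, Danskin's theorem gives $\|\nabla_PV\|\le G$. If $\|P\|\ge R-\rho$, move $P$ toward $0$ at unit speed. This direction has length $\sqrt3$ in $X$, so by (8) the point is not $\gamma$-stationary. If $\|P\|<R-\rho$, then $V(\cdot,P)=\Phi$. Thus at every $\gamma$-stationary point, either $p\in[jR,(j+1)R]$ or $x$ is $\gamma$-stationary for $\Phi$.

*Neither kind of point is found.* Given $j$, each utility query is simulated by at most one model query, of norm bounded independently of $I$. For large $I$, hardness keeps the output $1/64$ away from points of the second kind with probability at least $9/10$.

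Now fix the coins and the secrets. While the queries avoid $[jR,(j+1)R]$, their answers depend on $j$ only through the sign $\sigma(p)$. The run then follows a binary tree that does not depend on $j$ and has at most $2^{Q+1}$ queries and outputs. Each of these has $p$ within $R$ of the interval for at most four values of $j$. So with probability at least $9/10$, the output is farther than $R$ from all points of the first kind. ∎

#### Two hard models

**Lemma 5.** *For every $T$ there is a $(\gamma,Q)$-hard model with $\Phi(0)=O(\gamma T)$, where*
$$\gamma=\Theta\Big(\frac m{1+\mu}\Big),\qquad Q=\lfloor TmN/128\rfloor,\qquad N=\max\{1,\lfloor\mu^{-1/2}\rfloor\}.$$

*Proof.* For $t\in[T]$ and $i\in[m]$, take state variables $s_t\in[0,1]$ and $z_{ti}\in[0,1/\sqrt m]$. Put
$$\zeta_{ti}=\sqrt m\,z_{ti},\qquad\bar\zeta_t=\tfrac1m\sum_i\zeta_{ti},\qquad\chi_t=\chi(\bar\zeta_t),\qquad\chi_0=1.$$
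Note that $\bar\zeta_t$ is a linear form of norm one in $z$.

The deviation $d_i$ contains a path $y_{ti1},\dots,y_{tiN}$ for each $t$. Let $q(s)=\frac12(|s|-\tau)_+^2$, with $\tau>0$ chosen below. For $k\in[m]$, start from
$$f_k=-\sum_t\Big[q\Big(s_t-\frac{y_{tk1}}{\sqrt N}\Big)+\sum_{j<N}q(y_{tkj}-y_{tk,j+1})+\sum_iq\Big(\frac{\omega_{tiN}}{\sqrt N}+z_{ti}\Big)\Big].$$
This is concave. It is $O(1)$-smooth because each variable occurs in at most two terms.

*The value at $\tau=0$.* At $\omega=d/\sqrt m$, the $m$ copies of the last term for $(t,i)$ add up to $\frac12(y_{tiN}/\sqrt N+\zeta_{ti})^2$. So path $(t,i)$ contributes
$$\max_y\Big\{\frac{s_ty_1-\zeta_{ti}y_N}{\sqrt N}-\tfrac12y^\top My\Big\}=\tfrac\beta2(s_t^2+\zeta_{ti}^2)-\beta's_t\zeta_{ti}.$$
Here $M$ is the path Laplacian plus $(e_1e_1^\top+e_Ne_N^\top)/N+\mu\,\mathrm{Id}$. With $h=M^{-1}e_1$, the coefficients are $\beta=h_1/N$ and $\beta'=h_N/N$. We claim that
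$$\beta/8\le\beta'\le\beta,\qquad1/3\le(1+\mu)\beta\le2.\tag{9}$$

If $N=1$, then $\beta=\beta'=1/(2+\mu)$. If $N\ge2$, then $\mu\le N^{-2}$, and summing rows of $Mh=e_1$ gives
$$h_{j-1}-h_j=\frac{h_N}N+\mu\sum_{k\ge j}h_k\quad(j\ge2),\qquad\frac{h_1+h_N}N+\mu\sum_kh_k=1.$$
Hence $h$ is positive and decreasing, with $h_{j-1}\le(1+2/N)h_j$. So $h_1\le8h_N$ and $h_1/N\le1\le3h_1/N$. This proves (9).

Add to every $f_k$ the gadget of Lemma 2(2) for the $T$-tame function $6(1+\mu)\beta\sum_t(1-\chi_{t-1}s_t)$. At $\tau=0$ the value becomes
$$\Phi_0=\frac{mT}{2(1+\mu)}+\sum_{t,i}\Big[\tfrac\beta2(s_t^2+\zeta_{ti}^2)-\beta's_t\zeta_{ti}\Big]+3m\beta\sum_t(1-\chi_{t-1}s_t).$$
For every $\tau$, the paths contribute zero at $x=0$. Thus $\Phi(0)\le5m\beta T$.

*Stationary points.* Suppose some $\bar\zeta_t<1/32$, and take the first such $t$. Then $\chi_{t-1}=1$.

- If $s_t\le1/2$, then $\partial\Phi_0/\partial s_t\le-2m\beta$. Raising $s_t$ gives derivative at most $-m\beta$.
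- If $s_t>1/2$, raise all $z_{ti}$. The gate term does not increase. By (9) and Jensen's inequality, the derivative is at most
$$\beta\sum_i(\zeta_{ti}-\tfrac1{16})(1-\zeta_{ti})\le m\beta(\bar\zeta_t-\tfrac1{16})(1-\bar\zeta_t)\le-m\beta/40.$$

Both directions have length at most $2$.

Since $|q'(s)-s|\le\tau$, the gradients of $\Psi$ converge uniformly as $\tau\to0$. By strong concavity the maximizers do too, and so $\nabla\Phi\to\nabla\Phi_0$ uniformly. Put $\gamma=m\beta/100$. For a small enough $\tau$, independent of $I$, every $\gamma$-stationary point has $\bar\zeta_T\ge1/32$.

*The reveal rule.* Start at stage $t=1$ with $s_1$ revealed. A query to $f_i$ reveals the next variable of path $(t,i)$, if one remains. The variable $z_{ti}$ is revealed together with $y_{tiN}$. Once more than $m/128$ paths are complete, reveal all of stage $t$ and $s_{t+1}$, and pass to stage $t+1$.

Take $\tau'=\min\{\tau/2,1/(128\sqrt m)\}$, and suppose the unrevealed variables are at most $\tau'$ in absolute value. Then $\bar\zeta_{t'}\le1/64$ for all $t'\ge t$, so these gates vanish together with their gradients. Every $q$-term in two unrevealed variables also vanishes with its gradient. The only $q$-term of $f_i$ that can join a revealed variable to an unrevealed one ends at the next variable of path $(t,i)$. So the rule is valid.

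Each stage takes more than $mN/128$ queries, so stage $T$ is unfinished after $Q$ queries. By Lemma 3, the output has $\bar\zeta_T\le1/64$ with probability at least $9/10$. ∎

For large $\mu$, Lemma 2(2) shrinks a function by a factor of order $\mu$, and Lemma 2(3) adds a large constant to it. The next model pays that constant only once. It splits the chain into short phases and switches between them on a much longer length scale.

**Lemma 6.** *Let $K=\lceil\sqrt m(1+\mu)\rceil$ and $T=KJ$, where $J$ is large enough in terms of $m$ and $\mu$. There is a $(\gamma,Q)$-hard model with $\Phi(0)=O(\gamma T)$, where $\gamma=\sqrt m/10$ and $Q=\lfloor Tm/128\rfloor$.*

*Proof.* For $k\in[K]$, $t\in[2J]$ and $i\in[m]$, take state variables $z_{kti}\in[0,1/\sqrt m]$ and $r_k\in[0,\Lambda]$, where $\Lambda=\Lambda_0\sqrt J$. Define $\zeta_{kti}$, $\bar\zeta_{kt}$ and $\chi_{kt}$ as before, with $\chi_{k0}=1$. Put $\rho_k=r_k/\Lambda$ and
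$$B_{ki}=\sum_{t=1}^{2J}\chi_{k,t-1}\big(\zeta_{kti}+\mathbf 1_{t>J}\,\rho_k\big),\qquad\pi_k=\prod_{j<k}\chi(\rho_j),\qquad W_k=\pi_k(1-\chi(\rho_k)).$$
Then $0\le B_{ki}\le3J$, $W_k\ge0$ and $\sum_kW_k\le1$. Define
$$g_i=3J-\frac1{\sqrt m}\sum_kW_kB_{ki},\qquad g=\frac{12(1+\mu)J}{\sqrt m}\sum_kW_k(K+1-k).$$

*Tameness.* As a function of $z$, each $B_{ki}/\sqrt m$ is $O(1)$-smooth and has gradient $O(\sqrt J)$, because each stage occurs in at most two terms. The same then holds for $g_i$.

Up to factors depending only on $m$ and $\mu$, the first and second derivatives of $g_i$ and $g$ in $\rho$ are bounded by $J$, and the mixed derivatives in $\rho$ and $z$ by $\sqrt J$. Each derivative in $r$ contributes a factor $1/\Lambda$. So we can fix $\Lambda_0\ge128$, independently of $J$, such that $g_i$ is $J$-tame and $g$ is $T'$-tame, where $T'=(1+\mu)JK/\sqrt m$.

Let $f_i$ be the sum of the gadget of Lemma 2(3) for $g_i$ and the gadget of Lemma 2(2) for $g$. Then
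$$\Phi=\text{const}+\sqrt m\sum_kW_kU_k,\qquad U_k=6J(K+1-k)-\frac1m\sum_iB_{ki}.$$
The constant is $O(m(1+\mu)J+\sqrt mKJ)$. Hence $\Phi(0)=O(\sqrt m\,T)$.

*Stationary points.* Suppose some $\chi(\rho_k)<1-1/(2K)$, and take the first such $k$. Then $\pi_k\ge1/2$ and $\rho_k<1/32$. Write
$$\sum_{j\ge k}W_jU_j=\pi_k\big[(1-\chi(\rho_k))U_k+\chi(\rho_k)V_k\big].$$
Here $V_k$ involves only later phases, and it combines their $U_j$ with nonnegative weights of sum at most one. So $V_k\le6J(K-k)\le U_k-3J$, and
$$\frac{\partial\Phi}{\partial\rho_k}\le-\frac{\sqrt m}2\Big[3J\chi'(\rho_k)+(1-\chi(\rho_k))\sum_{t>J}\chi_{k,t-1}\Big].$$

There are three cases.

- If $\chi(\rho_k)\ge1/2$, then $\chi'(\rho_k)$ is bounded below by a positive number depending only on $K$.
- If $\chi(\rho_k)<1/2$ and every $\bar\zeta_{kt}\ge1/32$, the bracket is at least $J/2$.
- Otherwise $W_k\ge1/4$, and there is a first $t$ with $\bar\zeta_{kt}<1/32$.

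In the first two cases, raising $r_k$ decreases $\Phi$ at rate at least $c_K\sqrt m\,J/\Lambda$ per unit length, for some $c_K>0$ depending only on $K$. This exceeds $\gamma$ for large $J$.

In the third case, raise $z_{kti}$ for all $i$. Since $\chi_{k,t-1}=1$ and each $B_{ki}$ is nondecreasing in $z$, the derivative is at most $-\frac{31}{128}\sqrt m$. The direction has length at most $2$, so the rate again exceeds $\gamma$.

Thus every $\gamma$-stationary point has $\chi(\rho_K)>0$, and so $r_K>\Lambda/64\ge2$.

*The reveal rule.* Go through the stages $(k,t)$ with $t\le J$ in lexicographic order. At stage $(k,t)$, a query to $f_i$ reveals $z_{kti}$. Once more than $m/128$ of these are revealed, reveal the whole stage and advance. On leaving $(k,J)$, reveal all of phase $k$, including $r_k$.

Suppose the unrevealed variables are at most $\tau'=1/(128\sqrt m)$. Then $\chi(\rho_j)$ for $j\ge k$ and $\chi_{kt'}$ for $t'\ge t$ vanish together with their gradients. The only unrevealed variable that can affect $g_i$ or $g$ is $z_{kti}$. So the rule is valid.

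Revealing $r_K$ takes more than $KJm/128$ queries. By Lemma 3, the output has $r_K\le\tau'<1$ with probability at least $9/10$. ∎

#### Rescaling

Take $\mu=3C_0/\kappa$ and apply Lemma 4 to either model. Put $\delta=C_0\varepsilon/(\ell\gamma)$. Scale $A$ and $X$ by $\delta$, and replace each $u_i(a)$ by $(\ell\delta^2/C_0)\,u_i(a/\delta)$.

The utilities become $\ell$-smooth, the regularization weight becomes $\ell/\kappa=\alpha$, and $\gamma$-stationarity becomes $\varepsilon$-stationarity. Since $\gamma\le n$, the distance $1/64$ becomes $\delta/64\ge c\varepsilon/(n\ell)$.

The initial regularized exploitability is $O(\varepsilon^2T/(\ell\gamma))$. It is at most $\Delta$ for some $T=\Theta(\gamma\ell\Delta/\varepsilon^2)$. When $\varepsilon$ is small, this $T$ can be taken to be a large multiple of $K$. Lemmas 5 and 6 then give, respectively,
$$Q=\Omega\Big(\frac{m^2N}{1+\mu}\cdot\frac{\ell\Delta}{\varepsilon^2}\Big)=\Omega\Big(n^2\min\{\kappa,\sqrt\kappa\}\frac{\ell\Delta}{\varepsilon^2}\Big),\qquad Q=\Omega\Big(n^{3/2}\frac{\ell\Delta}{\varepsilon^2}\Big).$$
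Use the model with the larger bound, which is at least half their sum. The algorithm fails with probability at least $4/5$ on the random pseudo-game, and therefore on some fixed one. ∎
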